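# Capacity and Spread: Kraft Inequalities for Efficient Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer with $D$ neurons has at most $D$ units of capacity to divide among its input features. Scherlis et al. classified the embedding matrices that use all of it, and showed that every division occurs. Their classification holds up to rotation, so it does not say how many neurons a feature must touch. We call this number the *spread* of the feature. For every capacity allocation we determine which spreads are possible, up to an additive constant.

We first strengthen the capacity bound by a term that vanishes only when the spreads satisfy a family of Kraft-type inequalities. Conversely, any spread budget satisfying these inequalities can be met with at most two extra neurons per feature. For a uniform budget one extra neuron suffices, and this is optimal. We also realize every allocation so that a feature of capacity $C_i<1$ touches at most $\lceil\log_2\frac1{1-C_i}\rceil+1$ neurons, whatever the size of the layer.

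## 1 Introduction

A neuron is hard to interpret when it responds to many unrelated features. One cause of this polysemanticity is superposition, in which a layer stores more features than it has dimensions [1]. In this work we ask how many connections between features and neurons are needed to use those dimensions fully.

Our starting point is the work of Scherlis, Sachan, Jermyn, Benton and Shlegeris [2]. They assign each of $N$ features a capacity $C_i\in[0,1]$ and prove that $\sum_i C_i\le D$. They show that the matrices attaining this bound, called *efficient*, are rotations of block-semiorthogonal matrices, and that every allocation summing to $D$ is attained. The bound is a form of a rank inequality of Fan and Hoffman [3], and the existence statement is a case of the Schur–Horn theorem [4]. Ivanov et al. [5] later derived the block structure from the spectrum of $WW^T$, and [6] discusses the link with tight frames.

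These results do not see the neuron basis. The closest results that do come from frame theory.

- The Spectral Tetris algorithm [7] realizes equal capacities with at most two neurons per feature when $N\ge 2D$. In that setting it minimizes the total number of nonzero weights [8].
- Casazza, Heinecke, Kornelson, Wang and Zhou [9] extended the algorithm to unequal capacities and determined when it succeeds. It always does when the two largest capacities sum to at most $1$, but it fails on some allocations.
- A variant with complex Fourier blocks handles equal capacities when $N<2D$ [10].
- Cheon and Shader [11] found the sparsest orthogonal matrices having a column with no zeros. This gives the least total number of nonzero weights when $N=D+1$.

We treat every allocation, and bound the spread of each feature separately. Section 2 introduces a condition on spreads that generalizes Kraft's inequality for prefix codes. Section 3 shows that violating it wastes capacity (Theorem 1), and that it is sufficient up to a small additive constant (Theorems 2 and 3). Theorem 1 implies the capacity bound of [2] and adds a necessary condition for equality. Theorems 2 and 3 each imply the existence theorem of [2].

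We then apply these results to the quadratic toy model of [2]. There it is suggested that large blocks make neurons highly polysemantic. We find that the unavoidable spread is bounded in terms of how close the capacities are to $1$, however large the blocks are.

## 2 Capacity and Spread

### 2.1 Definitions

Let $W$ be a real $D\times N$ matrix with columns $w_1,\dots,w_N$, where $1\le D\le N$. Rows are neurons and columns are features. The *capacity* and *spread* of feature $i$ are
$$
C_i=\frac{(w_i\cdot w_i)^2}{\sum_j (w_i\cdot w_j)^2},\qquad s_i=\#\{a: W_{ai}\ne 0\},
$$
with $C_i=0$ when $w_i=0$. We call $\epsilon_i=1-C_i$ the *deficit*. The average neuron responds to $\frac1D\sum_i s_i$ features.

An *allocation* is a vector $\vec C\in[0,1]^N$ with $\sum_i C_i=D$. A matrix is *efficient* if its capacities form an allocation. It is *semiorthogonal* if $WW^T=I$. In that case $\sum_j(w_i\cdot w_j)^2=\|w_i\|^2$, so $C_i=\|w_i\|^2$ and $W$ is efficient.

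### 2.2 Admissible budgets

A *budget* is a vector $\vec d$ of nonnegative integers, which we think of as proposed bounds on the spreads. For $x\in[0,1]$ put
$$
g(C,d;x)=\min\Big\{C,\;x-\min\big(2^{-d}x,\;1-C\big)\Big\}.
$$
This function is nondecreasing in $d$ and $1$-Lipschitz in $C$. Define
$$
\Delta(\vec C,\vec d)=\max_{0\le x\le 1}\Big[Dx-\sum_i g(C_i,d_i;x)\Big].
$$
Taking $x=0$ shows that $\Delta\ge0$. We call $\vec d$ *admissible* for $\vec C$ if $\Delta=0$, that is, if
$$
\sum_i g(C_i,d_i;x)\ge Dx\qquad\text{for all }x\in[0,1].\tag{1}
$$
Each summand is piecewise linear in $x$ with at most one breakpoint, so admissibility is easy to check.

For an allocation, (1) at $x=1$ is the identity $\sum_iC_i=D$. For small $x>0$, the summand equals $0$ if $C_i=0$, equals $x$ if $C_i=1$, and equals $(1-2^{-d_i})x$ otherwise. So for small $x$, (1) reads
$$
\sum_{i:\,0<C_i<1}2^{-d_i}\;\le\sum_{i:\,0<C_i<1}\epsilon_i.\tag{2}
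$$

## 3 Spread of efficient matrices

We look at two special cases before stating the general results.

### 3.1 One neuron per feature (partitions)

Suppose that every spread is at most $1$. Then the capacities of the features on any one occupied neuron sum to $1$. An allocation can therefore be realized in this way exactly when it splits into $D$ groups of total $1$.

For $D=2$ this is the NP-complete problem PARTITION [12]. Unless P = NP, no polynomial-time test describes the possible spreads exactly.

### 3.2 One spare feature (trees)

Suppose that $N=D+1$ and $0<C_i<1$ for all $i$. The deficits sum to $1$, and we may take the rows of $W$ to be any orthonormal basis of the hyperplane orthogonal to $(\sqrt{\epsilon_i})_i$.

A binary tree whose leaves are the features provides such a basis, the weighted Haar basis. It has one neuron for each internal node, supported on the leaves below that node. The spread of a feature is then its depth. In this case (2) is Kraft's inequality $\sum_i2^{-d_i}\le1$, the condition for a tree with depths at most $d_i$ to exist [13].

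### 3.3 General

Our first result applies to every embedding matrix.

**Theorem 1.** *If $W$ has capacities $\vec C$ and spreads $\vec s$, then*
$$
\sum_i C_i\;\le\; D-\left(\frac{\Delta(\vec C,\vec s)}{N}\right)^2 .
$$
*In particular, the spreads of an efficient matrix are admissible.*

Appendix A contains the proof. The condition is also close to sufficient.

**Theorem 2.** *Let $\vec C$ be an allocation and let $\vec d$ be an admissible budget with all $d_i\ge1$.*

*(a) Some semiorthogonal matrix has capacities $\vec C$ and spreads $s_i\le d_i+2$ for all $i$.*

*(b) If all $d_i$ equal $d$, some semiorthogonal matrix has capacities $\vec C$ and spreads $s_i\le d+1$ for all $i$.*

We prove this in Appendix C, using two lemmas from Appendix B.

Let $d^*$ be the least positive integer for which the constant budget $d^*$ is admissible. Theorems 1 and 2(b) show that, over efficient matrices with capacities $\vec C$,
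$$
\min_W\ \max_i s_i\;\in\;\{d^*,\,d^*+1\}.\tag{3}
$$
Similarly, for positive capacities, the least number of nonzero weights is within $2N$ of the least value of $\sum_i d_i$ over admissible budgets with all $d_i\ge1$.

### 3.4 An explicit budget

Inequality (2) suggests giving each feature the Shannon code length of its deficit. This budget is admissible, because $2^{-d}\le 1-C$ implies $g(C,d;x)\ge Cx$, and $g(1,d;x)=x$ for every $d$. Here too one extra neuron is enough.

**Theorem 3.** *Every allocation $\vec C$ is realized by a semiorthogonal matrix in which $s_i=1$ whenever $C_i=1$, and*
$$
s_i\le\Big\lceil\log_2\frac1{1-C_i}\Big\rceil+1\qquad\text{whenever } C_i<1.
$$
*Conversely, every efficient matrix with capacities $\vec C$ satisfies*
$$
\sum_{i:\,0<C_i<1}(1-C_i)\Big(s_i-\log_2\frac1{1-C_i}\Big)\ge0 .
$$

The proof is also in Appendix C. When all $C_i\le\frac12$, the first statement recovers the bound of two neurons per feature from [9].

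### 3.5 Sharpness

The extra neuron in Theorems 2(b) and 3 cannot be removed. Take $D=2$ and five features of capacity $\frac25$. The all-ones budget is admissible, since it is the Shannon budget. But the capacities do not split into groups of total $1$, so by Section 3.1 some spread is at least $2$.

The single inequality (2) cannot replace the family (1), even up to a constant. Take $D$ features of capacity $1-\frac1{2D}$, one of capacity $\frac38$, and $D$ of capacity $\frac1{8D}$. The all-ones budget satisfies (2). For a constant budget $d$, however, (1) at $x=\frac14$ implies
$$
\min\Big(\frac{D\,2^{-d}}4,\ \frac12\Big)\le\frac14+\frac18 .
$$
So some feature must touch at least $\log_2(2D/3)$ neurons, although $N>2D$.

### 3.6 Application to toy models

In the quadratic model of [2], features have importances $v_i$ and a common kurtosis $k$. The loss depends on $W$ only through the capacities and the lengths $\|w_i\|$. For $k>3$, the optimum found in [2, Section 3.4] has a threshold $\lambda$ such that each partially represented feature satisfies
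$$
1-C_i=\frac{k-1}{k-3}\Big(1-\frac{v_i}\lambda\Big),\qquad \|w_i\|^2=\lambda C_i .
$$
Fully represented features have $\|w_i\|^2=v_i$, and ignored features have $w_i=0$.

Take the matrix of Theorem 3 for this allocation and multiply it by $\sqrt\lambda$. Then rescale the fully represented features, each of which has a neuron to itself. We obtain a global minimizer of the loss in which every partially represented feature has
$$
s_i\le\Big\lceil\log_2\frac{(k-3)\lambda}{(k-1)(\lambda-v_i)}\Big\rceil+1 .
$$
This bound is large only for features just below the importance at which they would receive their own dimension.

Block size does not enter. Each block has integer total capacity, so an allocation with no nonempty proper subset of integer total forces a single block. If its capacities are at most $1-\eta$, it can still be realized with spreads at most $\lceil\log_2(1/\eta)\rceil+1$.

## 4 Conclusions

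We have extended the description of efficient matrices to include the number of neurons that each feature touches. One family of Kraft-type inequalities is necessary for efficiency. It is sufficient up to two neurons per feature, and up to one for uniform and Shannon budgets.

Some questions remain. The best constant in Theorem 2(a) is $1$ or $2$, and we have not determined which. We do not claim that the factor $1/N^2$ in Theorem 1 is optimal. Finally, we have shown that sparse minimizers exist, but not that training finds them.

## A Proof of the refined capacity bound

**Set-up:** Let $G=W^TW$ and let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. Let $\Pi$ be the orthogonal projection onto a $D$-dimensional subspace containing the range of $G$, and write $\ell_i=\Pi_{ii}$. As in [2, 5], we compare $C_i$ with $\ell_i$.

Put $\tau_i=G_{ii}/\|Ge_i\|^2$, with $\tau_i=0$ if $w_i=0$, and define
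$$
E=\Pi-G\,\mathrm{diag}(\tau_1,\dots,\tau_N).
$$
We have $\Pi e_i\cdot Ge_i=G_{ii}$ and $\tau_iG_{ii}=\tau_i^2\|Ge_i\|^2=C_i$. Hence
$$
\|Ee_i\|^2=\ell_i-C_i=E_{ii},\qquad \sum_{i,j}E_{ij}^2=D-\sum_iC_i .\tag{4}
$$
By Cauchy–Schwarz, $\big(\sum_{i,j}|E_{ij}|\big)^2\le N^2\sum_{i,j}E_{ij}^2$. It therefore suffices to prove, for each fixed $x\in(0,1]$, that
$$
Dx-\sum_i g(C_i,s_i;x)\le\sum_{i,j}|E_{ij}|.\tag{5}
$$

Let $K=N-D$ and factor $I-\Pi=U^TU$, where $U$ is $K\times N$ and $UU^T=I$. (If $K=0$, the sums over $k$ below are empty.) The columns $u_i$ of $U$ satisfy
$$
\|u_i\|^2=1-\ell_i,\qquad u_i\cdot u_j=-\tau_j\,(w_i\cdot w_j)-E_{ij}\quad(i\ne j).\tag{6}
$$
Write $\hat u_i=u_i/\|u_i\|$, with $\hat u_i=0$ if $u_i=0$, and set
$$
m_i=\min\big(2^{-s_i}x,\ \|u_i\|^2\big).
$$

**Lemma 1.** *For every unit vector $z\in\mathbb R^K$,*
$$
\sum_i m_i(\hat u_i\cdot z)^2\le x+R(z),\qquad\text{where } R(z)=\sum_{i\ne j}|\hat u_i\cdot z|\,|\hat u_j\cdot z|\,|E_{ij}| .
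$$

The random signs in the proof are borrowed from the usual probabilistic proofs of Kraft's inequality and Hansel's lemma [14].

*Proof:* Choose $\sigma_i\in\{\pm1\}$ so that $\alpha_i:=\sigma_i\,\hat u_i\cdot z\ge0$. Draw independent uniform signs $\xi_1,\dots,\xi_D$. Say that feature $i$ *agrees* if $\xi_a\sigma_iW_{ai}\ge0$ for every neuron $a$. This has probability $2^{-s_i}$.

Form a random set $T$ by keeping each agreeing feature $i$ with probability $m_i/(2^{-s_i}x)$. Then $\Pr[i\in T]=m_i/x$, so $T$ contains no $i$ with $u_i=0$. Also
$$
\Pr[i,j\in T]\le\frac{\min(m_i,m_j)}x\le\frac{\|u_i\|\,\|u_j\|}{x}.
$$

If $i\ne j$ both lie in $T$, then $\sigma_iw_i$ and $\sigma_jw_j$ lie in the same closed orthant, so their inner product is nonnegative. By (6), $\sigma_i\sigma_j\,u_i\cdot u_j\le|E_{ij}|$. Therefore
$$
0\le\Big\|z-\sum_{i\in T}\alpha_i\sigma_i\hat u_i\Big\|^2\le 1-\sum_{i\in T}\alpha_i^2+\sum_{\substack{i,j\in T\\ i\ne j}}\frac{\alpha_i\alpha_j|E_{ij}|}{\|u_i\|\,\|u_j\|}.
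$$
Take expectations and multiply by $x$. ∎

**Solution:** Let $A=\{i: x-m_i\le\ell_i\}$ and let $B$ be its complement, so that
$$
\sum_i g(\ell_i,s_i;x)=\sum_{i\in A}(x-m_i)+\sum_{j\in B}\ell_j .\tag{7}
$$
Let $M=\sum_{i\in A}u_iu_i^T$ have orthonormal eigenvectors $z_1,\dots,z_K$ and eigenvalues $\mu_1,\dots,\mu_K$.

The sum $\sum_{i\in A}m_i(\hat u_i\cdot z_k)^2$ is at most $\mu_k$, because $m_i\le\|u_i\|^2$. By Lemma 1 it is therefore at most $\min(\mu_k,x)+R(z_k)$. Cauchy–Schwarz gives $\sum_k|\hat u_i\cdot z_k||\hat u_j\cdot z_k|\le1$. Summing over $k$, we get
$$
\sum_{i\in A}m_i\le\sum_k\min(\mu_k,x)+\sum_{i\ne j}|E_{ij}|.\tag{8}
$$

Let $U_B$ consist of the columns of $U$ indexed by $B$. The matrices $M=I-U_BU_B^T$ and $\Pi_{BB}=I-U_B^TU_B$ have the same eigenvalues with the same multiplicities, apart from the eigenvalue $1$. The function $f(t)=\min(t,x)-x$ is concave and vanishes at $1$. Hence
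$$
\sum_kf(\mu_k)=\operatorname{Tr}f(\Pi_{BB})\le\sum_{j\in B}f(\ell_j)\le\sum_{j\in B}(\ell_j-x).
$$
The first inequality is Jensen's inequality applied to each diagonal entry.

Since $K-|B|=|A|-D$, inequality (8) now gives
$$
\sum_{i\in A}m_i\le(|A|-D)x+\sum_{j\in B}\ell_j+\sum_{i\ne j}|E_{ij}| .
$$
By (7), this says that $Dx-\sum_ig(\ell_i,s_i;x)\le\sum_{i\ne j}|E_{ij}|$. Finally, (4) and the Lipschitz property give $g(\ell_i,s_i;x)\le g(C_i,s_i;x)+E_{ii}$. This proves (5), and with it Theorem 1. ∎

## B Rotations and assignments

The first lemma moves capacity within a group of columns. Plane rotations are the standard tool for this [15, 2]. We arrange them along a binary tree, so that each column gains few nonzero entries.

**Lemma 2.** *Let $I$ be a finite set with a distinguished element $o$. For $i\in I$, let $h_i,r_i\ge0$ be reals and let $k_i\ge0$ be an integer. Assume that $h_o=\min_i h_i$ and $\sum_i2^{-k_i}\le1$.*

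*Let $Y$ be a matrix with columns $(y_i)_{i\in I}$ such that*

- *$\|y_o\|^2=h_o-\sum_{i\in I}r_i$, and $y_o$ has at most $s$ nonzero entries;*
- *for $i\ne o$, $\|y_i\|^2=h_i$, and $y_i$ has at most one nonzero entry.*

*Then there is an orthogonal matrix $O$ such that, for every $i$, column $i$ of $YO$ has squared norm $h_i-r_i$ and at most $k_i+s$ nonzero entries.*

*Proof:* We use induction on $|I|$. If $|I|=1$ there is nothing to do.

Otherwise every $k_i\ge1$. Take two indices with the largest values of $k_i$, and name them $a,b$ so that $h_a\le h_b$ and $b\ne o$. Let $k=\min(k_a,k_b)$. The number $2^{-k}+\sum_{i\ne a,b}2^{-k_i}$ is a multiple of $2^{-k}$ and is less than $1$. Hence
$$
2^{-(k-1)}+\sum_{i\ne a,b}2^{-k_i}\le1 .
$$
We may thus apply the induction hypothesis to $I\setminus\{b\}$, replacing $k_a$ by $k-1$ and $r_a$ by $r_a+r_b$. All columns other than $a,b$ are then as required. Column $a$ becomes a vector $y$ with $\|y\|^2=h_a-r_a-r_b$ and at most $k-1+s$ nonzero entries.

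Now replace $(y,y_b)$ by $(y\cos\theta+y_b\sin\theta,\ -y\sin\theta+y_b\cos\theta)$. As $\theta$ runs from $0$ to $\pi/2$, the first squared norm moves continuously from $h_a-r_a-r_b$ to $h_b$. So it equals $h_a-r_a$ for some $\theta$. The sum of the two squared norms is constant, so the second is then $h_b-r_b$. Both vectors have at most $k+s$ nonzero entries. ∎

The second lemma chooses the groups. Its first step resembles the rounding of Shmoys and Tardos [16], and its induction resembles Walker's alias method [17].

**Lemma 3.** *Consider finitely many donors $i$, with supplies $\epsilon_i\ge0$ and weights $p_i>0$. Consider also receivers $j=1,\dots,m$, with demands $c_1\ge\dots\ge c_m>0$. Suppose that $\sum_i\epsilon_i=\sum_jc_j$ and*
$$
\sum_i\min(p_ix,\epsilon_i)\le\sum_j\min(x,c_j)\qquad\text{for all }x\ge0.\tag{9}
$$
*Then there are disjoint sets of donors $S_1,\dots,S_m$, donors $\pi(1),\dots,\pi(m)$, and numbers $r_i,z_j\ge0$ such that:*

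1. *$c_j=z_j+\sum_{i\in S_j}r_i$ for every receiver $j$;*
2. *$\epsilon_i=r_i+\sum_{j:\,\pi(j)=i}z_j$ for every donor $i$, and $r_i=0$ if $i$ lies in no $S_j$;*
3. *every nonempty $S_j$ has an element whose removal leaves total weight less than $1$.*

*Proof:* List the donors in nonincreasing order of $\epsilon_i/p_i$. Define the *position* of donor $i$ to be $t_i=\sum_{i'<i}p_{i'}$. We claim that
$$
\sum_{i:\,t_i\ge k}\epsilon_i\le\sum_{j>k}c_j\qquad(k=0,1,\dots,m).\tag{10}
$$
This is trivial if no donor has position at least $k$. Otherwise let $a$ be the first such donor, and take $x=\epsilon_a/p_a$ in (9). The left side of (9) equals $xt_a+\sum_{i\ge a}\epsilon_i$. The right side is at most $xk+\sum_{j>k}c_j$. Since $t_a\ge k$, the claim follows.

We now show by induction on $m$ that the conclusion holds for *any* ordered list of donors that satisfies (10) and has total supply $\sum_jc_j$. If $m=0$, all supplies vanish and we take $r_i=0$. So let $m\ge1$ and put $c=c_m$.

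*Serving the smallest receiver.* Let $F(i)$ be the shortest run of donors immediately after $i$ with total weight at least $1$. If there is no such run, let $F(i)$ consist of all donors after $i$. In either case $\{i\}\cup F(i)$ contains every donor with position in $[t_i,t_i+1)$.

Call $i$ *good* if $\{i\}\cup F(i)$ has total supply at least $c$. By (10) with $k=1$, the donors with position in $[0,1)$ have total supply at least $c_1\ge c$. So the first donor is good. Let $l$ be the last good donor. Then:

$(\ast)$ Any set of donors after $l$ whose positions lie in an interval $[t,t+1)$ has total supply less than $c$.

Indeed, such a set is empty or is contained in $\{i\}\cup F(i)$, where $i$ is its first member, and $i$ is not good.

Set $S_m=F(l)$ and $\pi(m)=l$. If $S_m$ is nonempty, removing its last element leaves weight less than $1$. So property 3 holds, and $(\ast)$ applies to $S_m$. Since $l$ is good, the number
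$$
z_m:=c-\sum_{i\in S_m}\epsilon_i
$$
lies in $(0,\epsilon_l]$. Put $r_i=\epsilon_i$ for $i\in S_m$. Delete receiver $m$ and the donors in $S_m$, and reduce the supply of $l$ by $z_m$. Total supply still equals total demand.

*Checking (10) for the new list.* Recompute the positions, and let $0\le k\le m-1$.

If $k\le t_l$, both sides of (10) have dropped by exactly $c$.

If $k>t_l$, any donor with new position at least $k$ came after both $l$ and $S_m$. If such a donor exists, then $S_m$ had weight at least $1$, so the donor's old position was at least $k+1$. Donors with old position at least $m$ have no supply, by the last case of (10). The others had old positions in the $m-1-k$ intervals $[k+1,k+2),\dots,[m-1,m)$. By $(\ast)$, their total supply is at most
$$
(m-1-k)\,c\le\sum_{k<j\le m-1}c_j .
$$

The induction hypothesis now provides the remaining sets and numbers. Together with those chosen for receiver $m$, they satisfy properties 1–3. ∎

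## C Feasibility proofs

**Set-up:** A feature with $C_i=0$ receives a zero column, and a feature with $C_i=1$ receives a neuron of its own. These features contribute $0$ and $x$ respectively to the left side of (1). Deleting them and their neurons therefore preserves admissibility. In the constructions below we may assume that $0<C_i<1$ for all $i$, so that $1\le D<N$.

**Proof of Theorem 2:** Let $A$ be a set of $D$ features with the largest capacities, and let $B$ be the rest. Features $i\in A$ will be donors with supply $\epsilon_i=1-C_i$. Features $j\in B$ will be receivers with demand $C_j$. The totals agree because $\sum_iC_i=D=|A|$.

We have $g(C_i,d_i;x)\le x-\min(2^{-d_i}x,\epsilon_i)$. Using this for $i\in A$ in (1) gives
$$
\sum_{i\in A}\min(2^{-d_i}x,\epsilon_i)\le\sum_{j\in B}g(C_j,d_j;x)\qquad(0\le x\le1).\tag{11}
$$

*Choosing groups for part (a).* Take $p_i=2^{-d_i}$. Since $g(C_j,d_j;x)\le\min(x,C_j)$, inequality (11) gives (9) for $x\le1$. For $x>1$ the right side of (9) is the total supply, so (9) holds there too.

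Apply Lemma 3. All weights are at most $\frac12$, so by property 3 each $S_j$ has weight less than $\frac32$. Also $2^{-d_j}\le\frac12$. Setting $k_i=d_i+1$ for every feature, we obtain
$$
\sum_{i\in\{j\}\cup S_j}2^{-k_i}\le1\qquad\text{for all }j\in B.\tag{12}
$$

*Choosing groups for part (b).* Let $p=2^{-d}$, and let $q$ be the number of features with $\epsilon_i<p$. For $x<1$ close enough to $1$, each of these features has $g\le C_i-(1-x)$. Every other feature has $g\le C_i$. Then (1) gives $Dx\le D-q(1-x)$, so $q\le D$.

It follows that every $j\in B$ has $\epsilon_j\ge p$, and hence $g(C_j,d;x)=\min(C_j,(1-p)x)$. Now use $(1-p)x$ as the variable in (11). This gives (9) on $[0,1-p]$, with weights
$$
p_i=\frac p{1-p}=\frac1{2^d-1}.
$$
All demands are at most $1-p$. So beyond $1-p$ the right side of (9) is again the total supply, and (9) holds.

Apply Lemma 3. Property 3 gives $|S_j|\le2^d-1$. Thus (12) holds with $k_i=d$ for every feature.

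*Building the matrix.* In both parts it remains to realize $\vec C$ with spreads $s_i\le k_i+1$. Index the neurons by $A$, and let $(e_i)_{i\in A}$ be the standard basis of $\mathbb R^D$. Put $h_i=C_i+r_i$ for $i\in A$. Let $Y$ have columns
$$
y_i=\sqrt{h_i}\;e_i\quad(i\in A),\qquad y_j=\sqrt{z_j}\;e_{\pi(j)}\quad(j\in B).
$$
The rows of $Y$ have disjoint supports. By property 2, row $i$ has squared norm $C_i+\epsilon_i=1$. So $YY^T=I$.

For each $j\in B$ we apply Lemma 2 to the columns in $\{j\}\cup S_j$, with $o=j$, $h_j=C_j$, $r_j=0$ and $s=1$. The hypotheses hold:

- $h_j=C_j\le C_i\le h_i$ for $i\in S_j$, by the choice of $A$;
- $\|y_j\|^2=h_j-\sum_{i\in S_j}r_i$, by property 1;
- the $k_i$ satisfy (12).

The groups are disjoint, so the resulting orthogonal maps combine into one orthogonal $N\times N$ matrix $O$. The matrix $W=YO$ is semiorthogonal. Every feature in a group has $\|w_i\|^2=h_i-r_i=C_i$ and spread at most $k_i+1$. A donor in no group has $r_i=0$, so it has $\|w_i\|^2=C_i$ and spread $1$. ∎

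**Proof of Theorem 3:** For the lower bound, Theorem 1 shows that the spreads satisfy (2). Summing over $0<C_i<1$ and using $\ln t\le t-1$, we get
$$
\sum_i\epsilon_i\ln\frac{2^{-s_i}}{\epsilon_i}\le\sum_i\big(2^{-s_i}-\epsilon_i\big)\le0 .
$$
This is the stated inequality.

For the construction, let $d_i=\lceil\log_2(1/\epsilon_i)\rceil\ge1$, so that $2^{-d_i}\le\epsilon_i<2\cdot2^{-d_i}$. We merge the features into packets, realize the packets with spread at most $2$, and then separate them again.

*Forming packets.* List the features in nondecreasing order of $d_i$, and add up the weights $2^{-d_i}$ in that order. Each partial sum is a multiple of the next weight, so the sums never jump over a multiple of $\frac12$. The list therefore splits into packets $I_1,\dots,I_n$ of weight exactly $\frac12$, except that $I_n$ has weight in $(0,\frac12]$.

Put $C'_a=1-\sum_{i\in I_a}\epsilon_i$. Then $0<C'_a\le\frac12$ for $a<n$, and $0<C'_n<1$. The total $D'=\sum_aC'_a=n-(N-D)$ is a positive integer.

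*The all-ones budget is admissible for $\vec C'$.* For $C\le\frac12$ we have $g(C,1;x)=\min(C,x/2)$. For $C>\frac12$ we have $g(C,1;x)=x-\min(1-C,x/2)$.

Suppose that numbers $c_a\in[0,\frac12]$ sum to $L+\eta$, where $L\ge0$ is an integer and $0\le\eta<\frac12$. We claim that
$$
\sum_a\min(c_a,x/2)\ge Lx+\min(\eta,x/2)\qquad(0\le x\le1).\tag{13}
$$
Suppose that exactly $q$ of the numbers exceed $x/2$. If $q>2L$, the left side is at least $Lx+x/2$. If $q\le2L$, it is at least $qx/2+(L+\eta-q/2)\ge Lx+\eta$. This proves (13).

If $C'_n\le\frac12$, apply (13) to all packets, with $L=D'$ and $\eta=0$. Otherwise apply it to the first $n-1$ packets, with $L=D'-1$ and $\eta=1-C'_n$, and add the term for $I_n$. In both cases $\sum_ag(C'_a,1;x)\ge D'x$.

*Separating the packets.* Theorem 2(b) gives a semiorthogonal $D'\times n$ matrix $W'$ with squared column norms $\vec C'$ and spreads at most $2$. Its direct sum with the identity matrix of size $N-n$ is a semiorthogonal $D\times N$ matrix.

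Assign to packet $I_a$ column $a$ of $W'$, as the distinguished column, together with $|I_a|-1$ of the identity columns. Apply Lemma 2 to each packet with
$$
h_i=1,\qquad r_i=\epsilon_i,\qquad k_i=d_i-1,\qquad s=2 .
$$
Here $\sum_{i\in I_a}2^{-k_i}\le1$, because the packet has weight at most $\frac12$. The resulting matrix is semiorthogonal, with $\|w_i\|^2=C_i$ and $s_i\le d_i+1$ for all $i$. ∎
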